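# Convergence of gap function descent with exact line search for cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima's derivative-free descent method with exact line search is studied for solvable variational inequalities in $\mathbb{R}^n$. We assume either that the mapping is cocoercive, or that it is cocoercive on bounded sets and the solution set is bounded. We prove that the whole sequence of iterates converges, whatever the regularization matrix, and we give a necessary and sufficient condition for the limit to be always a solution. If a computable lower bound is imposed on the step, this condition is not needed and the gap is $o(1/k)$. An example shows that these results fail in Hilbert space.

**AMS Subject Classification:** 65K15, 47J20, 47H05.

**Key Words and Phrases:** Variational inequality, cocoercive mapping, gap function, descent method, exact line search.

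## 1 Introduction

Given a closed convex set $X\subseteq\mathbb{R}^n$ and a mapping $F:X\to\mathbb{R}^n$, we look for $x^*\in X$ satisfying the variational inequality
$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\forall\,x\in X. \tag{1}$$
Fukushima [6] solved (1) by minimizing a regularized gap function along the segment that joins the current point to its image under the projection step. His theorem for the exact line search requires a compact $X$ and a smooth $F$ with positive definite Jacobians. Konnov, Panicucci and Passacantando [10, Theorem 9] proved convergence of the same method on any closed convex set when $F$ is locally Lipschitz and strongly monotone. Armijo-type versions were analyzed in [9], [15] and recently in [1], again under strong monotonicity. In all these results the solution is unique and the gap function has bounded level sets.

Weaker hypotheses have been handled by changing the method. For monotone problems on bounded sets, the gap function is varied during the run [20], [16]. The nonmonotone problems of [11] are treated with the D-gap function, under regularity conditions on $F$. For cocoercive mappings, the projection method converges if its step is small relative to the cocoercivity constant [14]. Closest to our setting are two line search schemes for fixed point problems. Magnanti and Perakis [12] impose nonexpansiveness-type conditions jointly on the map and the steps. Giselsson, Fält and Boyd [8] start from an averaged iteration and accept a longer step only if it reduces the residual by a fixed factor.

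Here we keep the method of [6], [10], with an arbitrary fixed regularization matrix. We assume that $F$ is cocoercive on bounded sets and that (1) is solvable; if the solution set is unbounded, we require $F$ to be cocoercive on $X$. The hypotheses of [10, Theorem 9] are a special case. Theorem 10 establishes the following.

- The whole sequence of iterates converges, although solutions need not be unique and level sets need not be bounded.
- The limit is a solution for every run if and only if there are no *flat* points, which are described explicitly in Section 3.
- With a parameter-free lower bound on the step, the limit is always a solution and the gap is $o(1/k)$.

The difficulty is that the projection step need not be nonexpansive, so the line search can move away from the solutions. In Hilbert space the iterates can even tend to infinity (Example 3), and our proof has to use the finite dimension. Cocoercivity cannot be replaced by monotonicity (Example 2). These results concern the descent method itself; anchored methods such as [4] have better worst-case rates.

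## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $X^*$ for the solution set of (1). The mapping $F$ is called *monotone*, *strongly monotone* with constant $\tau>0$, or *cocoercive* with constant $\beta>0$ on a set $Z$ if, for all $x,z\in Z$, the number $\langle F(x)-F(z),x-z\rangle$ is at least
$$0,\qquad \tau\|x-z\|^2,\qquad\text{or}\qquad\beta\|F(x)-F(z)\|^2,$$
respectively. Our assumptions are the following.

**(A1)** *$X$ is a nonempty closed convex subset of $\mathbb{R}^n$.*

**(A2)** *$F$ is cocoercive on each bounded subset of $X$, with a constant that may depend on the subset.*

**(A3)** *$X^*\neq\emptyset$, and either $X^*$ is bounded or $F$ is cocoercive on $X$.*

Under (A2), $F$ is continuous and monotone. A mapping that is $L$-Lipschitz and strongly monotone with constant $\tau$ on a set is cocoercive there with constant $\tau/L^2$. Hence a locally Lipschitz, strongly monotone mapping satisfies (A2). It also satisfies (A3), because $X^*$ is then a singleton.

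**Proposition 1.** (see [5, Chapter 2]) *Assume (A1) and let $F$ be continuous.*

*(a) If $X$ is compact, then $X^*\ne\emptyset$.*

*(b) If $F$ is monotone, then $X^*$ is closed and convex.*

*(c) If $B$ is a closed ball and $z\in\operatorname{int}B$ solves the problem on $X\cap B$, then $z\in X^*$.*

## 3 Gap functions

Fix a symmetric positive definite matrix $G$ and put $\|x\|_G^2=\langle x,Gx\rangle$. The regularized gap function is
$$\varphi(x)=\max_{z\in X}\Big\{\langle F(x),x-z\rangle-\tfrac12\|z-x\|_G^2\Big\}.$$
Denote the maximizer by $y(x)$, and set
$$d(x)=y(x)-x,\qquad \varepsilon(x)=\varphi(x)-\tfrac12\|d(x)\|_G^2 .$$

**Proposition 2.** (see [6] and [10, Propositions 2 and 3]) *Assume (A1) and let $F$ be continuous. Then $y$ and $\varphi$ are continuous on $X$. For every $x\in X$ we have $\varepsilon(x)\ge0$ and*
$$\langle F(x)+Gd(x),z-y(x)\rangle\ge0\qquad\forall\,z\in X. \tag{2}$$
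*Moreover, the conditions $x\in X^*$, $d(x)=0$ and $\varphi(x)=0$ are equivalent.*

The substitution $\tilde x=G^{1/2}x$, $\tilde F(\tilde x)=G^{-1/2}F(x)$ turns $G$ into the identity. It preserves the values of $\varphi$, the algorithm of Section 4 and, up to constants, our assumptions. **We therefore take $G=I$ from now on**, except in statements that explicitly allow an arbitrary $G$.

We first note that $-d$ is monotone up to the errors $\varepsilon$, in the spirit of the enlargements of [2].

**Proposition 3.** *Assume (A1) and (A2). For all $x,z\in X$,*
$$\langle F(x)+d(x),x-z\rangle\le\varepsilon(x), \tag{3}$$
$$\langle d(x)-d(z),x-z\rangle\le\varepsilon(x)+\varepsilon(z). \tag{4}$$

**Proof.** Since $\varepsilon(x)=\langle F(x)+d(x),x-y(x)\rangle$, inequality (3) follows from (2). To obtain (4), exchange $x$ and $z$ in (3), add the two inequalities and use monotonicity. □

Next we examine $\varphi$ on a search segment. Fix $x\in X$ and write $y=y(x)$, $d=d(x)$, $v=-F(x)-d$. For $t\in[0,1]$ define
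$$D(t)=\varphi(x)-\varphi(x+td),\qquad h(t)=F(x+td)-F(x),\qquad a(t)=\langle h(t),d\rangle,$$
$$m(t)=\min_{e\in Z_t}\psi(e),\qquad\text{where}\quad \psi(e)=\tfrac12\|e\|^2-\langle v,e\rangle,\quad Z_t=X-y-td .$$
The largest available decrease is $\Delta(x)=\max_{t\in[0,1]}D(t)\ge0$.

**Proposition 4.** *Assume (A1) and (A2), and let $t\in[0,1]$.*

*(a) The function $m$ is nondecreasing and $t\,\varepsilon(x)\le m(t)\le t\,m(1)$. Moreover, $m(1)=0$ if and only if $y+d\in X$.*

*(b) For every $\eta\in(0,1]$,*
$$|D(t)-a(t)-m(t)|\le\eta\,m(t)+\frac{\|h(t)\|^2}{2\eta}. \tag{5}$$

*(c) $\|d(x+td)-d\|^2\le2\|h(t)\|^2+4m(t)$.*

**Proof.** (a) We have $\langle v,d\rangle=\varepsilon(x)$, and $\langle v,z-y\rangle\le0$ for $z\in X$ by (2). Thus
$$\psi(e)\ge\tfrac12\|e\|^2+t\,\varepsilon(x)\qquad\forall\,e\in Z_t. \tag{6}$$
In particular $m(t)\ge t\,\varepsilon(x)$ and $m(0)=0$. Since $\psi(z-y-td)$ is jointly convex in $(z,t)$, the function $m$ is convex. Hence it is nondecreasing and $m(t)\le t\,m(1)$. By (6), $m(1)=0$ exactly when $0\in Z_1$.

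(b) For $z\in X$ put $e=z-y-td$. Then $z-(x+td)=d+e$ and $-F(x+td)=d+v-h(t)$. The expression maximized in the definition of $\varphi(x+td)$ is therefore
$$\langle d+v-h(t),d+e\rangle-\tfrac12\|d+e\|^2=\varphi(x)-a(t)-\psi(e)-\langle h(t),e\rangle .$$
It follows that
$$D(t)=a(t)+\min_{e\in Z_t}\{\psi(e)+\langle h(t),e\rangle\}. \tag{7}$$
By (6), $|\langle h(t),e\rangle|\le\eta\,\psi(e)+\|h(t)\|^2/(2\eta)$ on $Z_t$, which gives (5).

(c) The minimizer in (7) is $y(x+td)-y-td=d(x+td)-d$, and it is the projection of $v-h(t)$ onto $Z_t$. The projection of $v$ minimizes $\psi$ on $Z_t$, so its norm is at most $\sqrt{2m(t)}$ by (6). As projections are nonexpansive, $\|d(x+td)-d\|\le\|h(t)\|+\sqrt{2m(t)}$. □

The next estimate shows that the best decrease controls the variation of $F$ on the entire segment, however small $\beta$ is.

**Proposition 5.** *Assume (A1) and (A2). Let $\beta$ be a cocoercivity constant of $F$ on $[x,y]$, and let $N=\lceil2/\beta\rceil$. Then $a$ is nonnegative and nondecreasing, and for $t\in[0,1]$*
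$$\|h(t)\|^2\le \frac{t\,a(t)}{\beta},\qquad D(t)\le\Big(1+\frac1{2\beta}\Big)a(t)+2m(t). \tag{8}$$
*Furthermore,*
$$a(1)+m(1)\le4^{N+1}\Delta(x). \tag{9}$$

**Proof.** For $0\le s<t\le1$, cocoercivity reads
$$\beta\|h(t)-h(s)\|^2\le(t-s)\,(a(t)-a(s)).$$
This yields the assertions on $a$ and the first inequality in (8). The second follows from (5) with $\eta=1$.

Write $\Delta=\Delta(x)$. Inequality (5) with $\eta=1$ also gives $a(t)\le\Delta+\frac12\|h(t)\|^2$. If $t-s=1/N\le\beta/2$, we obtain
$$\|h(t)-h(s)\|^2\le\tfrac12a(t)\le\tfrac12\Delta+\tfrac14\|h(t)\|^2,$$
and hence $\|h(t)\|\le2\|h(s)\|+\sqrt{2\Delta}$. Starting from $h(0)=0$, after $N$ steps we reach $\|h(1)\|\le(2^N-1)\sqrt{2\Delta}$. Finally, (5) with $\eta=1/2$ gives
$$a(1)+\tfrac12m(1)\le\Delta+\|h(1)\|^2\le2\cdot4^N\Delta,$$
which implies (9). □

For any $G$, we call a point $x\in X\setminus X^*$ **flat** if
$$F(y(x))=F(x)\qquad\text{and}\qquad 2y(x)-x\in X .$$
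An injective mapping has no flat points.

**Corollary 6.** *Assume (A1) and (A2), and let $x\in X\setminus X^*$. Then $\Delta(x)=0$ if and only if $x$ is flat. In this case $\varphi$ is constant on $[x,y(x)]$.*

**Proof.** By (8) and Proposition 4(a), $x$ is flat exactly when $a(1)=m(1)=0$. This holds if $\Delta(x)=0$, by (9). Conversely, it forces $a$, $m$ and $h$ to vanish on $[0,1]$, and then $D\equiv0$ by (5). □

## 4 A descent method

We consider the algorithm of [10], together with a safeguarded version of its line search.

**Descent algorithm**

**Step 0.** Take $x^0\in X$ and put $k=0$.

**Step 1.** Compute $d^k=d(x^k)$. Stop if $d^k=0$.

**Step 2.** Choose the step by the *exact rule*
$$t_k\in\arg\min_{t\in[0,1]}\varphi(x^k+td^k), \tag{10}$$
or by the *safeguarded rule*
$$t_k\in\arg\min_{t\in[\theta_k,1]}\varphi(x^k+td^k), \tag{11}$$
where $\theta_k$ is the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ such that
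$$\varphi(x^k)-\varphi(x^k+\theta d^k)\ge\tfrac12\langle F(x^k+\theta d^k)-F(x^k),d^k\rangle .$$
Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

We abbreviate $\varphi_k=\varphi(x^k)$, $\varepsilon_k=\varepsilon(x^k)$ and $\delta_k=\varphi_k-\varphi_{k+1}$.

**Proposition 7.** *Assume (A1) and (A2), and let $\beta$ be a cocoercivity constant of $F$ on $[x^k,y(x^k)]$. Then $\theta_k$ exists and $\theta_k\ge\min\{1,\beta/2\}$. There is $K\ge1$, depending only on $\beta$, such that under either rule*
$$\Delta(x^k)\le K\delta_k,\qquad a(1)+m(1)\le K\delta_k, \tag{12}$$
*where $a$ and $m$ refer to $x=x^k$, and*
$$\varepsilon_k\le K\delta_k,\qquad\|d^{k+1}-d^k\|^2\le Kt_k\delta_k. \tag{13}$$

**Proof.** By (5) and (8), $D(t)\ge(1-t/(2\beta))\,a(t)\ge a(t)/2$ whenever $t\le\min\{1,\beta\}$. This proves the claim about $\theta_k$.

Under (10) we have $\delta_k=\Delta(x^k)$. Under (11) we have $D(t)\le\delta_k$ for $t\ge\theta_k$, and $0\le a(\theta_k)\le2\delta_k$. Then (5) with $\eta=1/2$ and (8) give
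$$\tfrac12m(\theta_k)\le D(\theta_k)+\|h(\theta_k)\|^2\le(1+2/\beta)\,\delta_k .$$
Since $a$ and $m$ are nondecreasing, (8) yields $D(t)\le(6+9/\beta)\delta_k$ for $t\le\theta_k$.

Thus $\Delta(x^k)\le(6+9/\beta)\delta_k$ under both rules, and (12) follows from (9). Finally, Proposition 4 and (8) show that
$$\varepsilon_k\le m(1),\qquad \|d^{k+1}-d^k\|^2\le t_k\big(2a(1)/\beta+4m(1)\big).$$
These give (13) after enlarging $K$. □

The following result replaces the compactness of level sets. Its first step is a special case of Rockafellar's local boundedness theorem [17].

**Proposition 8.** (Boundedness) *Assume (A1) and (A2), and let $X^*$ be nonempty and bounded. Then the iterates are bounded under either rule.*

**Proof.** After a translation, $0\in X^*$. Choose $R$ with $\|z\|<R$ for all $z\in X^*$, and let $X_R=\{z\in X:\|z\|\le R\}$. For $w\in\mathbb{R}^n$, let $z_w$ solve the variational inequality for $F-w$ on $X_R$.

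We claim that there is $c>0$ such that $\|z_w\|<R$ whenever $\|w\|\le c$. Otherwise, letting $w\to0$ along a suitable sequence gives a solution $z$ for $F$ on $X_R$ with $\|z\|=R$. By Proposition 1(b),(c), $sz\in X^*$ for $0\le s<1$. Hence $z\in X^*$, which contradicts the choice of $R$.

Let $x=x^k\ne0$, $w=cx/\|x\|$ and $z=z_w$. By Proposition 1(c), $z$ solves the problem for $F-w$ on $X$. Monotonicity gives
$$\langle F(x),x-z\rangle\ge\langle F(z),x-z\rangle\ge\langle w,x-z\rangle\ge c\|x\|-cR .$$
Using (3), $\varphi_k\le\varphi_0$ and $\|d^k\|\le\sqrt{2\varphi_0}$, we find
$$\langle d^k,x^k\rangle+\tfrac12\|d^k\|^2\le\varphi_0+R\sqrt{2\varphi_0}+cR-c\|x^k\| .$$
Since $t_k\le 1$, it follows that $\|x^{k+1}\|\le\|x^k\|$ whenever $x^k$ lies outside a fixed ball. Each step has length at most $\sqrt{2\varphi_0}$, so the iterates are bounded. □

We now come to the main estimate. The iterations are grouped by the size of the gap, and we show that distant groups which contribute substantially must move in almost orthogonal directions. The space $\mathbb{R}^n$ has room for only a few such groups. The dimension plays a comparable role in the length bounds for steepest descent curves in [13].

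**Proposition 9.** (Summability) *Let $K\ge1$ and $x^*\in\mathbb{R}^n$. Consider any sequences $x^k,d^k\in\mathbb{R}^n$, $t_k\in[0,1]$, $\varepsilon_k\ge0$ with $x^{k+1}=x^k+t_kd^k$. Put $\varphi_k=\frac12\|d^k\|^2+\varepsilon_k$ and $\delta_k=\varphi_k-\varphi_{k+1}$. Suppose that (13) holds for all $k$ and that*
$$\langle d^k,x^k-x^*\rangle\le\varepsilon_k,\qquad\langle d^k-d^i,x^k-x^i\rangle\le\varepsilon_k+\varepsilon_i\qquad\forall\,i,k. \tag{14}$$
*Then there is $C$, depending only on $n$ and $K$, such that*
$$\sum_{k=0}^\infty t_k\varphi_k\le C\big(\|x^0-x^*\|^2+\varphi_0\big).$$

**Proof.** By (13), $\{\varphi_k\}$ is nonincreasing. By (14),
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2t_k\varphi_k. \tag{15}$$
The case $\varphi_0=0$ is trivial, so after translating and scaling we may assume $x^*=0$ and $\varphi_0=1/2$. Fix $\ell$ with $\varphi_\ell>0$. It suffices to bound the sum over $k\le\ell$ independently of $\ell$.

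*Grouping the iterations.* Define $\lambda\in(0,1)$ by $K(1-\lambda^2)/(2\lambda^2)=1/64$. For $p\ge0$ let
$$I_p=\{k\le\ell:\ \lambda^{p+1}<\sqrt{2\varphi_k}\le\lambda^p\},$$
which is a possibly empty set of consecutive integers. Put
$$T_p=\sum_{k\in I_p}t_k,\qquad M_p=\sum_{k\in I_p}t_k\,d^k(d^k)^T,\qquad E_p=\operatorname{tr}M_p,$$
$$R_{-1}^2=64+K+\|x^0\|^2,\qquad R_p^2=R_{p-1}^2+E_p .$$
By (13), $2\sum_k\varepsilon_k\le K$. Consequently
$$\lambda^{2p+2}T_p\le2\sum_{k\in I_p}t_k\varphi_k\le E_p+K\le R_p^2, \tag{16}$$
and summing (15) gives
$$\|x^k\|\le R_p,\qquad\|x^{k+1}\|\le R_p\qquad\forall\,k\in I_p. \tag{17}$$

*An estimate for one group.* Let $I_q=\{\alpha,\dots,\omega\}$ be nonempty. For a symmetric matrix $B$ put $w^i=B(x^i-x^\alpha)$. Summation by parts gives
$$\operatorname{tr}(BM_q)=\sum_{i=\alpha}^{\omega}\langle w^{i+1}-w^i,d^i\rangle=\langle w^{\omega+1},d^\omega\rangle-\sum_{i=\alpha}^{\omega-1}\langle w^{i+1},d^{i+1}-d^i\rangle .$$
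Here $\|d^\omega\|\le1\le R_q/8$. By (13), the Cauchy–Schwarz inequality and (16),
$$\sum_{i=\alpha}^{\omega-1}\|d^{i+1}-d^i\|\le\sqrt{KT_q(\varphi_\alpha-\varphi_\omega)}\le\sqrt{\tfrac12KT_q(1-\lambda^2)\lambda^{2q}}\le\frac{R_q}{8}.$$
Therefore
$$\operatorname{tr}(BM_q)\le\frac{R_q}{4}\max_{\alpha\le i\le\omega+1}\|B(x^i-x^\alpha)\|. \tag{18}$$
Taking $B=I$ and using (17), we obtain
$$e_q:=E_q/R_q^2\le1/2. \tag{19}$$
This also holds when $I_q$ is empty.

*An estimate for two groups.* Let $p<q$, with $I_p$ and $I_q=\{\alpha,\dots,\omega\}$ nonempty. Fix $i$ with $\alpha\le i\le\omega+1$, so that $\|x^i\|\le R_q$ and $2\varphi_i\le\lambda^{2q}$. For $k\in I_p$ put $s_k=\langle d^k,x^k-x^i\rangle$. By (14) and (17),
$$s_k\le\varepsilon_k+\varepsilon_i+\langle d^i,x^k-x^i\rangle\le\varepsilon_k+3\lambda^qR_q .$$
On the other hand,
$$2t_ks_k=\|x^{k+1}-x^i\|^2-\|x^k-x^i\|^2-t_k^2\|d^k\|^2 .$$
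For two points of norm at most $R_p$, the squared distances to $x^i$ differ by at most $8R_pR_q$. Telescoping therefore gives
$$2\sum_{k\in I_p}t_ks_k\ge-8R_pR_q-E_p\ge-9R_pR_q .$$
Now use $|s|=2\max\{s,0\}-s$, the bound $K\le R_pR_q$, and (16):
$$\sum_{k\in I_p}t_k|s_k|\le K+6\lambda^qT_pR_q+\tfrac92R_pR_q\le6R_p^2R_q\,(1+\lambda^{q-2p-2}).$$
Applying this both to $i$ and to $\alpha$, we get
$$\|M_p(x^i-x^\alpha)\|\le\lambda^p\sum_{k\in I_p}t_k|\langle d^k,x^i-x^\alpha\rangle|\le12R_p^2R_q\,(\lambda^p+\lambda^{q-p-2}).$$
Hence (18) with $B=M_p$ yields
$$\operatorname{tr}(M_pM_q)\le3\lambda^{-2}R_p^2R_q^2\,(\lambda^p+\lambda^{q-p}). \tag{20}$$

*Counting the groups.* Let $N_j$ be the number of indices $p$ with $e_p\ge\lambda^j$. Choose an integer $j_0\ge1$ with $6\lambda^{j_0-2}\le1/(2n)$. We claim that $N_j\le6nj$ for $j\ge j_0$.

Suppose not. List these indices in increasing order and keep those in positions $3j+1,6j+1,\dots,6nj+1$. We obtain $2n$ indices which are at least $3j$ and differ pairwise by at least $3j$. The corresponding matrices $B_p=M_p/E_p$ are positive semidefinite with trace one, so $\operatorname{tr}(B_p^2)\le1$. For two distinct such indices, (20) gives
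$$\operatorname{tr}(B_pB_q)\le3\lambda^{-2}\lambda^{-2j}\cdot2\lambda^{3j}\le\frac1{2n}.$$
Let $B$ be the sum of these $2n$ matrices. As in the proof of Welch's bound [19],
$$4n^2=(\operatorname{tr}B)^2\le n\operatorname{tr}(B^2)\le n\big(2n+(2n-1)\big)<4n^2 .$$
This contradiction proves the claim. It follows that
$$\sum_pe_p\le6nj_0+\sum_{j>j_0}6nj\,\lambda^{j-1}=:\Gamma,$$
where $\Gamma$ is finite and depends only on $n$ and $K$.

By (19), $R_p^2=R_{p-1}^2/(1-e_p)\le R_{p-1}^2\exp(2e_p)$. We conclude that
$$2\sum_{k\le\ell}t_k\varphi_k\le K+\sum_pE_p\le\exp(2\Gamma)\,(64+K+\|x^0\|^2).$$
Since $\varphi_0=1/2$, this is the required bound. □

**Theorem 10.** (Global convergence) *Assume (A1)–(A3). Let $G$ be any symmetric positive definite matrix and let $x^0\in X$. Under either rule, the descent algorithm stops at a solution of (1) or generates an infinite sequence with the following properties.*

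*(a) The sequence $\{x^k\}$ converges to a point $\bar x$ which is a solution or a flat point, and $\sum_kt_k\varphi(x^k)<\infty$.*

*(b) If $\sum_kt_k=\infty$, then $\bar x\in X^*$ and $\varphi(x^k)=o\big(1/\sum_{i\le k}t_i\big)$.*

*(c) Under the safeguarded rule, $\bar x\in X^*$ and $\varphi(x^k)=o(1/k)$.*

*(d) If $G=I$ and $F$ is cocoercive on $X$ with constant $\beta$, then*
$$\sum_kt_k\varphi(x^k)\le C(n,\beta)\big(\operatorname{dist}(x^0,X^*)^2+\varphi(x^0)\big).$$

*Under the exact rule, the algorithm reaches or converges to a solution for every starting point and every choice of minimizers if and only if there are no flat points.*

**Proof.** We may take $G=I$. If the algorithm stops, it does so at a solution by Proposition 2. Suppose that it does not stop.

All the segments $[x^k,y(x^k)]$ admit a common cocoercivity constant $\beta$. This is clear if $F$ is cocoercive on $X$. Otherwise $X^*$ is bounded, and the segments lie in a bounded set by Proposition 8 and the inequality $\|d^k\|^2\le2\varphi_0$. Thus (12) and (13) hold with a single $K$.

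For any $x^*\in X^*$ we have $d(x^*)=0$ and $\varepsilon(x^*)=0$, so (4) implies (14). Proposition 9 now gives $\sum_kt_k\varphi_k<\infty$, as well as (d). By (15), $\|x^k-x^*\|$ converges for every $x^*\in X^*$.

Suppose first that $\sum_kt_k=\infty$. Then $\varphi_k\downarrow0$, so the bounded sequence $\{x^k\}$ has a cluster point $\bar x\in X^*$. Since $\|x^k-\bar x\|$ converges, $x^k\to\bar x$. For $j\le k$,
$$\varphi_k\sum_{i\le k}t_i\le j\varphi_k+\sum_{i\ge j}t_i\varphi_i .$$
Letting $k\to\infty$ and then $j\to\infty$ proves (b). Assertion (c) follows, because $t_k\ge\min\{1,\beta/2\}$ under (11).

Suppose next that $\sum_kt_k<\infty$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ tends to some $\bar x\in X$. By (12), for every $t\in[0,1]$,
$$\varphi(x^k)-\varphi(x^k+td^k)\le K\delta_k\to0 .$$
By continuity $\Delta(\bar x)=0$, and Corollary 6 completes the proof of (a).

The absence of flat points is sufficient in the last assertion, by (a). It is also necessary: if $x^0$ is flat, then (10) allows $t_k=0$ for all $k$, by Corollary 6. □

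The proofs of (a) and (b) apply to any line search on $[0,1]$ that achieves a fixed positive fraction of $\Delta(x^k)$. They therefore cover one-dimensional minimization with a relative tolerance.

We give two consequences for the exact rule. The first contains [10, Theorem 9], and removes both smoothness and the compactness of $X$ from Fukushima's theorem.

**Corollary 11.** *Assume (A1) and $X^*\neq\emptyset$. Let $F$ be locally Lipschitz on an open set containing $X$, and let all matrices in the Clarke Jacobians $\partial F(x)$, $x\in X$, be positive definite. Then, for any $G$ and $x^0\in X$, the algorithm with the exact rule reaches or converges to the unique solution, and $\varphi(x^k)$ decreases Q-linearly.*

**Proof.** Let $Z\subseteq X$ be compact and convex. The set $\bigcup_{x\in Z}\partial F(x)$ is compact, so its elements are uniformly positive definite. The mean value inclusion $F(x)-F(z)\in\operatorname{conv}\partial F([z,x])\,(x-z)$, see [3, Proposition 2.6.5], shows that $F$ is strongly monotone on $Z$. It is also Lipschitz on $Z$. Hence (A2) holds, the solution is unique and $F$ is injective on $X$. Theorem 10 gives convergence.

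Let $\tau$ be a strong monotonicity constant on a compact convex set containing all search segments. Then Proposition 4(a) and (12) give
$$\varphi_k=\tfrac12\|d^k\|^2+\varepsilon_k\le \frac{a(1)}{2\tau}+m(1)\le\Big(1+\frac1{2\tau}\Big)K\,(\varphi_k-\varphi_{k+1}),$$
which is the linear rate. □

The second covers mappings such as those of traffic assignment in path flows, where the solution is typically not unique.

**Corollary 12.** *Assume (A1) and (A3). Let $F$ be affine and cocoercive, or let $F(x)=A^TH(Ax)+b$, where $A$ is any matrix and $H$ is Lipschitz and strongly monotone on each bounded subset of $AX$. Let $t_k$ be the largest minimizer in (10). Then, for any $G$ and $x^0\in X$, the algorithm either stops at a solution or converges to one with $\varphi(x^k)=o(1/k)$. If $F(x)=A^TH(Ax)$, any minimizer may be taken.*

**Proof.** In the composite case, let $L$ and $\tau$ be the constants of $H$ on the image of a given bounded subset of $X$. On that subset,
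$$\langle F(x)-F(z),x-z\rangle\ge\tau\|A(x-z)\|^2,\qquad\|F(x)-F(z)\|\le L\|A\|\,\|A(x-z)\| .$$
So (A2) holds in both cases, and by Theorem 10 the search segments lie in a bounded set.

On these segments $a(t)\le\kappa\,t\,a(1)$ with a common $\kappa$. Indeed, $\kappa=1$ works in the affine case, while in the composite case $a(t)\le Lt\|Ad\|^2$ and $a(1)\ge\tau\|Ad\|^2$. By (8), Proposition 4(a) and (12), there is a constant $c$ with
$$\delta_k=D(t_k)\le c\,t_k\,(a(1)+m(1))\le cKt_k\delta_k .$$
Thus $t_k\ge1/(cK)$ if $\delta_k>0$. If $\delta_k=0$, then $x^k$ is flat and the largest minimizer is $t_k=1$. Theorem 10(b) now applies.

Finally, let $F(x)=A^TH(Ax)$. At a flat point we would have $a(1)=0$, hence $Ad=0$ and $\langle F(x),d\rangle=0$. This gives $\varphi(x)=-\frac12\|d\|^2<0$, which is impossible. So the case $\delta_k=0$ does not occur. □

## 5 Examples

The following examples show the limits of Theorem 10. Throughout, $G=I$.

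**Example 1.** Let $X=\mathbb{R}$. The mapping $F(x)=\arctan x$ is covered by Corollary 11, although it is not strongly monotone and $\varphi$ is bounded.

The mapping $F(x)=\max\{-1,\min\{x,1\}\}$ satisfies (A2) and (A3), and every $x\ge2$ is flat. The exact rule may remain at such a point, whereas the safeguarded rule leads to the solution.

**Example 2.** (Necessity of cocoercivity) Let $F$ be twice continuously differentiable near a point $x\in\operatorname{int}X$, and suppose that the linear map $M=\nabla F(x)$ is not cocoercive. Then some $u$ satisfies $\langle Mu,u\rangle\le0$ and $Mu\ne0$. Indeed, otherwise $M+M^T$ would be positive semidefinite with kernel contained in $\ker M$, and this implies cocoercivity.

Replace $F$ by $F+b$, where $b=-F(x)-su$ and $s>0$ is small. Then $d(x)=su\neq0$ and $h(t)=tsMu+O(t^2s^2)$. All projections along the search segment are inactive, so for $t\in(0,1]$
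$$\varphi(x+td)=\tfrac12\|su-h(t)\|^2\ge\varphi(x)+t^2s^2\big(\tfrac12\|Mu\|^2-O(s)\big)>\varphi(x).$$
The exact rule never leaves $x$, which is neither a solution nor flat.

Together with Corollary 12, this settles the affine case. *If $X$ is compact and convex with nonempty interior, the exact rule with the largest minimizer solves (1) for $F(x)=Mx+b$, for all $b$ and all $x^0\in X$, if and only if $M$ is cocoercive.*

**Example 3.** (Necessity of finite dimension) In a Hilbert space, if $F$ is cocoercive with constant $\beta\ge1/2$, then $y(\cdot)$ is nonexpansive and the iterates of a solvable problem are bounded. This fails for every smaller constant.

*Let $0<\beta<1/2$ and $X=L^2(\mathbb{R})$. There are a mapping $F$, cocoercive with constant $\beta$ and with $F(0)=0$, and a starting point such that, under either rule, $\|x^k\|\to\infty$ and $k\varphi(x^k)\to\infty$.*

**Proof.** As in [7], we prescribe a trajectory and then extend the mapping. Let $U(\rho)\in X$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-\rho)^2}$. With $r=\rho-\rho'$,
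$$\langle U(\rho),U(\rho')\rangle=e^{-r^2/2},\qquad\langle U'(\rho),U'(\rho')\rangle=(1-r^2)e^{-r^2/2},\qquad\|U''(\rho)\|^2=3 .$$
Each derivative of $U$ has constant norm.

Put $\gamma=(1-2\beta)/256$ and $z(s)=s^\gamma U(\sqrt s)$ for $s\ge1$. Let $p(s)$ be the piecewise affine interpolant of $z$ at the integers, and let $u(s)=p(s+1)-p(s)$. Differentiating $z$ twice shows that, as $s,k\to\infty$,
$$u(s)=\tfrac12s^{\gamma-1/2}\big(U'(\sqrt s)+o(1)\big),\qquad u(k+1)-u(k)=\tfrac14k^{\gamma-1}\big(U''(\sqrt k)+o(1)\big). \tag{21}$$

We want to set $F(0)=0$ and $F(p(s))=-u(s)$ for $s\ge k_0$, where $k_0$ is a large integer. Define
$$Q(s,s')=\langle p(s+1),p(s'+1)\rangle-\langle p(s),p(s')\rangle .$$
Expanding the squares shows that this assignment is well defined and cocoercive with constant $\beta$ provided that, for all $s,s'\ge k_0$,
$$Q(s,s)\le(1-2\beta)\|u(s)\|^2, \tag{22}$$
$$Q(s,s)+Q(s',s')-2Q(s,s')\le(1-2\beta)\|u(s)-u(s')\|^2. \tag{23}$$

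Write $\mu=\sqrt{ss'}$, $r=\sqrt s-\sqrt{s'}$ and $\mathcal D=\partial_s+\partial_{s'}$, so that $\mathcal D\mu=1+r^2/(2\mu)$ and $\mathcal Dr=-r/(2\mu)$. Consider the kernels
$$P=\langle z(s),z(s')\rangle=\mu^{2\gamma}e^{-r^2/2},$$
$$V=\langle z'(s),z'(s')\rangle=\tfrac14\mu^{2\gamma-1}e^{-r^2/2}\Big(1-r^2+\frac{4\gamma^2-2\gamma r^2}{\mu}\Big).$$
Differentiation gives
$$\mathcal DP=P\Big(\frac{2\gamma}{\mu}+\frac{\gamma r^2}{\mu^2}+\frac{r^2}{2\mu}\Big)>0 \tag{24}$$
and, uniformly for $|r|\le1/2$,
$$\mathcal DV=\tfrac14\mu^{2\gamma-2}e^{-r^2/2}\Big((2\gamma-1)(1-r^2)+\tfrac12r^2(3-r^2)+O(1/\mu)\Big). \tag{25}$$
The last factor is at most $-\frac34(1-2\gamma)+\frac38+O(1/\mu)$, which is negative for large $\mu$.

For integers $i,j$ we have $Q(i,j)=\int_0^1\mathcal DP(i+t,j+t)\,dt$, and $Q(s,s')$ is a convex combination of such values with $|i-s|\le1$ and $|j-s'|\le1$. By (24) and (21),
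$$Q(s,s')>0,\qquad Q(s,s)=(2\gamma+o(1))\,s^{2\gamma-1}=\Big(\frac{1-2\beta}{32}+o(1)\Big)\|u(s)\|^2. \tag{26}$$
This proves (22) for large $k_0$. For (23) we distinguish two cases.

If $|r|\ge1/4$, then by (21) the cosine of the angle between $u(s)$ and $u(s')$ is at most $15/16+o(1)$, uniformly as $k_0\to\infty$. Hence
$$\|u(s)-u(s')\|^2\ge\big(\tfrac1{16}-o(1)\big)\big(\|u(s)\|^2+\|u(s')\|^2\big),$$
and (23) follows from (26).

If $|r|\le1/4$ and $s<s'$, let $w_i$ be the length of $[s,s']\cap[i,i+1]$. Then $p(s')-p(s)=\sum_iw_iu(i)$ and $p(s'+1)-p(s+1)=\sum_iw_iu(i+1)$. The left side of (23) therefore equals
$$\sum_{i,j}w_iw_j\big(\langle u(i+1),u(j+1)\rangle-\langle u(i),u(j)\rangle\big).$$
Each difference is an average of $\mathcal DV$ over points of $[i,i+2]\times[j,j+2]$. If $w_iw_j>0$ and $k_0$ is large, these points satisfy $|r|\le1/2$. The sum is then nonpositive by (25), and (23) holds.

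Cocoercivity with constant $\beta$ means that $I-2\beta F$ is nonexpansive. By the Kirszbraun–Valentine theorem [18], a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Thus $F$ extends to $X$ with the same constant $\beta$.

At the point $z(k)$, for an integer $k\ge k_0$, the search direction is $u(k)$ and
$$\varphi\big(z(k)+t\,u(k)\big)=\tfrac12\|(1-t)u(k)+t\,u(k+1)\|^2 .$$
By (21) and (25), twice the derivative of this convex quadratic at $t=1$ is
$$\|u(k+1)\|^2-\|u(k)\|^2+\|u(k+1)-u(k)\|^2=\Big(-\frac{1-2\gamma}{4}+\frac3{16}+o(1)\Big)k^{2\gamma-2},$$
which is negative when $k_0$ is large. So $t=1$ is the unique minimizer under either rule. Starting from $x^0=z(k_0)$, we obtain $x^k=z(k_0+k)$. Hence $\|x^k\|=(k_0+k)^\gamma$ and $\varphi(x^k)\sim k^{2\gamma-1}/8$. □

Restricting this $F$ to the span of finitely many iterates and projecting its values onto that span preserves the constant $\beta$ and an arbitrarily long initial part of the run. Consequently, for $\beta<1/2$, the constant $C(n,\beta)$ in Theorem 10(d) cannot be chosen independently of $n$.

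## References

[1] M. Alshahrani, A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems, arXiv:2606.22869 (2026).

[2] R. S. Burachik, A. N. Iusem, B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.*, **5** (1997), 159–180.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[4] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).

[5] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).

[6] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.*, **53** (1992), 99–110.

[7] A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81–86.

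[8] P. Giselsson, M. Fält, S. Boyd, Line search for averaged operator iteration, arXiv:1603.06772 (2016).

[9] I. V. Konnov, Descent methods for nonsmooth variational inequalities, *Comput. Math. Math. Phys.*, **46** (2006), 1186–1192.

[10] I. V. Konnov, B. Panicucci, M. Passacantando, A derivative-free descent method for nonsmooth variational inequalities, preprint (2008).

[11] M. H. Li, K. W. Meng, X. Q. Yang, Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, *J. Global Optim.* (2025), doi:10.1007/s10898-025-01558-6.

[12] T. L. Magnanti, G. Perakis, Solving variational inequality and fixed point problems by line searches and potential optimization, *Math. Program.*, **101** (2004), 435–461.

[13] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211–227.

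[14] P. Marcotte, J. H. Wu, On the convergence of projection methods: application to the decomposition of affine variational inequalities, *J. Optim. Theory Appl.*, **85** (1995), 347–362.

[15] K. F. Ng, L. L. Tan, Error bounds of regularized gap functions for nonsmooth variational inequality problems, *Math. Program.*, **110** (2007), 405–429.

[16] B. Panicucci, M. Pappalardo, M. Passacantando, A globally convergent descent method for nonsmooth variational inequalities, *Comput. Optim. Appl.*, **43** (2009), 197–211.

[17] R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.*, **16** (1969), 397–407.

[18] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, **67** (1945), 83–93.

[19] L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory*, **20** (1974), 397–399.

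[20] D. L. Zhu, P. Marcotte, Modified descent methods for solving the monotone variational inequality problem, *Oper. Res. Lett.*, **14** (1993), 111–120.
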